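# THE SPLIT EQUALITY PROBLEM IN BANACH SPACES WITH FEWER OPERATOR EVALUATIONS THAN EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consistent split equality problems whose domains are arbitrary Banach spaces and whose residual space has dimension $d$ and an arbitrary norm. We count evaluations of the operators and their adjoints, but not projections or other computations. A deterministic self-adaptive algorithm, which needs no operator norm, reaches relative residual $\varepsilon$ after $O((d/\varepsilon)^{2/3}\log d)$ evaluations. For $\varepsilon$ below an absolute constant, we construct spaces in which every deterministic method needs $\min\{d,(d/\varepsilon)^{2/3}\}$ evaluations, up to a logarithmic factor. If the domain is $p$-uniformly convex, the residual bound after $N$ evaluations gains a factor $N^{-1/p}$. For $N$ up to a constant fraction of $d$, this is also worst-case optimal among deterministic methods, up to a factor $N^\eta$ for every $\eta>0$.

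**Keywords.** Banach space; Oracle complexity; Self-adaptive method; Split equality problem.

## 1. Introduction

Let $E_1$, $E_2$ and $E_3$ be real Banach spaces, let $C\subseteq E_1$ and $Q\subseteq E_2$ be nonempty, closed and convex, and let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded and linear. The split equality problem (SEP) asks for
$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By.$$
Put $E=E_1\times E_2$, $S=C\times Q$ and $G=[A,-B]$. The solution set is $\Omega=\{w\in S:Gw=0\}$, and we assume that it is nonempty. We fix $u\in E$ and write $R=\operatorname{dist}(u,\Omega)$. A point $z\in S$ has *relative residual* at most $\varepsilon$ if $\|Gz\|\le\varepsilon\|G\|R$.

The case $B=I$ is the split feasibility problem, which goes back to Censor and Elfving [2] in 1994. In 2008, Schöpfer, Schuster and Louis [16] treated it in Banach spaces by means of duality mappings and Bregman projections. In 2013, Moudafi [10] studied the SEP in Hilbert spaces and gave weakly convergent alternating algorithms.

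In 2022, Wang, Xu and Shi [19] asked whether the SEP can be solved in $p$-uniformly convex, uniformly smooth spaces when $\|G\|$ is unknown. Their answer is the strongly convergent scheme
$$\begin{cases}w_n=J_q^{E^*}\big[J_p^Ez_n-t_nG^*J_p^{E_3}Gz_n\big],\\ z_{n+1}=J_q^{E^*}\big[\alpha_nJ_p^Eu+(1-\alpha_n)(\beta_nJ_p^Ew_n+(1-\beta_n)J_p^E\Pi_Sw_n)\big].\end{cases}$$
Here the $J$'s are duality mappings, $\Pi_S$ is the Bregman projection, and $t_n$ is computed from $z_n$. They do not estimate how often $G$ and $G^*$ must be evaluated.

The classical estimates of this kind, such as those for mirror descent [12] and mirror prox [11], depend on the convexity and smoothness of the norms. If $\dim E_3=d$, so that the SEP consists of $d$ scalar equations, there is also a bound valid for all norms: $d$ evaluations of $G^*$ determine $G$. One might expect this to be optimal, since minimizing a general convex function on a $d$-dimensional cube to fixed accuracy takes order $d$ subgradients [12].

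Sharper results are known in particular geometries. Dereziński, Epperly and Meyer [4] determined the complexity of Euclidean linear systems. For matrix games between a simplex and a simplex or a Euclidean ball, Karmarkar, O'Carroll and Sidford [7] obtained $\varepsilon^{-2/3}$ evaluations, matching the deterministic lower bound of Kornowski and Shamir [8] up to polylogarithmic factors. These results do not cover general norms, whose approximation by polytopes can require exponentially many facets. This leads to the following question.

**Question 1.1.** *With no assumption on the norms and no knowledge of $\|G\|$, can an SEP with $d$ equations be solved approximately with far fewer than $d$ evaluations? How many are needed?*

We answer it for deterministic methods, up to logarithms. By Theorems 3.1 and 4.1, for $5\le N\le cd$ the best relative residual that $N$ evaluations guarantee in all spaces with $\dim E_3=d$ lies between
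$$c\min\Big\{1,\frac{d}{N^{3/2}\log^{1/2}(N+1)}\Big\}\quad\text{and}\quad K\min\Big\{1,\frac{d\log^{3/2}(d+1)}{N^{3/2}}\Big\},$$
with absolute constants $c,K>0$. Thus a small fixed accuracy costs about $d^{2/3}$ evaluations in the worst case. If $E$ is $p$-uniformly convex, as in [19], the upper bound gains a factor $N^{-1/p}$, and the lower bound holds with a factor $N^{-1/p-\eta}$ for every $\eta>0$. To our knowledge, no bound sublinear in $d$ was known in this generality.

The algorithm projects $u$ onto a shrinking sequence of sets cut out by aggregated equations. This format is familiar from constraint aggregation [5] and shrinking projection methods [18]. What is new is the choice of the equations. It combines two theorems of the local theory of Banach spaces with a Gaussian smoothing of the norm, as used in online learning [1], whose covariance here loses one direction at each step. The lower bound uses a resisting oracle [12], a random space modelled on the saturation construction of Szarek and Tomczak-Jaegermann [17], and an iterated lattice of the kind studied by Qiu [15].

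Section 2 collects the tools. Section 3 contains the algorithm and its analysis. Section 4 constructs the examples that give the lower bound.

## 2. Preliminaries

A *deterministic method with $N$ evaluations* knows the spaces, $S$ and $u$. It makes $N$ requests, each for a vector $Gw$ or a functional $G^*y$, and then returns a point $z\in S$. The requests and the output may be arbitrary functions of the earlier answers.

The space $E$ may carry any norm that gives the product topology. Its modulus of convexity is
$$\delta_E(t)=\inf\Big\{1-\frac{\|x+y\|}{2}:\ \|x\|\le1,\ \|y\|\le1,\ \|x-y\|\ge t\Big\}.$$
We call $E$ *$p$-uniformly convex with constant $\tau>0$*, where $p\ge2$, if $\delta_E(t)\ge\tau t^p$ on $(0,2]$.

Let $W\subseteq E$ be nonempty, closed and convex. If $E$ is uniformly convex, $P_Wu$ is the point of $W$ nearest to $u$. Otherwise, $P_Wu$ denotes any point of $W$ with $\|P_Wu-u\|\le2\operatorname{dist}(u,W)$.

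On $\mathbb R^d$ we write $|\cdot|$ for the Euclidean norm and $g$ for a standard Gaussian vector. For a norm $\|\cdot\|$ on $\mathbb R^d$ with dual norm $\|\cdot\|_*$, put
$$\ell=\mathbb E\|g\|,\qquad\ell_*=\mathbb E\|g\|_*.$$
The letters $c$ and $K$ denote positive absolute constants whose values may change.

The first three lemmas are known.

**Lemma 2.1.** ([6]; [14, Chapters 2 and 3]) *Every $d$-dimensional normed space can be identified linearly with $\mathbb R^d$ so that $\ell\,\ell_*\le Kd\log(d+1)$.*

**Lemma 2.2.** ([13]) *For every norm on $\mathbb R^d$ and every integer $m\ge1$, there is a subspace $H$ of codimension at most $m$ such that $|r|\le K\ell_*m^{-1/2}\|r\|$ for all $r\in H$.*

If $m\ge d$, we always take $H=\{0\}$.

**Lemma 2.3.** ([3, Theorem II.13]) *Let $\Gamma$ be a $k\times n$ matrix of independent standard normal entries, with $k\le n$, and let $t>0$. Its extreme singular values satisfy*
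$$\mathbb P\big(s_{\max}>\sqrt n+\sqrt k+t\big)\le e^{-t^2/2},\qquad\mathbb P\big(s_{\min}<\sqrt n-\sqrt k-t\big)\le e^{-t^2/2}.$$

We also need two elementary facts.

**Lemma 2.4.** *Let $E$ be $p$-uniformly convex with constant $\tau$, let $w=P_Wu$, and let $v\in W$. Then*
$$\tau\|v-w\|^p\le\|v-u\|^{p-1}\big(\|v-u\|-\|w-u\|\big).$$

*Proof.* We may assume that $\rho=\|v-u\|>0$. Both $(v-u)/\rho$ and $(w-u)/\rho$ lie in the unit ball, and $(v+w)/2\in W$. Hence
$$\|w-u\|\le\|(v+w)/2-u\|\le\rho\big(1-\tau\|v-w\|^p/\rho^p\big).\qquad\square$$

**Lemma 2.5.** *Let $f:\mathbb R\to\mathbb R$ be convex and $L$-Lipschitz, let $\gamma$ be standard normal, and let $\sigma\ge1$. If $\mathbb E[\gamma f(\sigma\gamma)]=0$, then*
$$f(1)\le\mathbb Ef(\sigma\gamma)+2Le^{-\sigma^2/2}.$$

*Proof.* Choose $b\in\partial f(1)$ and put $\psi(t)=f(t)-f(1)-b(t-1)$. Then $0\le\psi(t)\le2L|t-1|$. The weight $\omega=1+\gamma/\sigma$ satisfies $\mathbb E\omega=1$ and $\mathbb E[\omega(\sigma\gamma-1)]=0$. By the hypothesis,
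$$\mathbb Ef(\sigma\gamma)=\mathbb E[\omega f(\sigma\gamma)]=f(1)+\mathbb E[\omega\psi(\sigma\gamma)].$$
The weight is negative only when $x:=-\gamma>\sigma$, and there
$$|\omega|\,|\sigma\gamma-1|=(x-\sigma)(x+1/\sigma)\le2x(x-\sigma).$$
Integration by parts gives $\mathbb E[x(x-\sigma)_+]=\mathbb P(x>\sigma)\le\frac12e^{-\sigma^2/2}$. Hence $\mathbb E[\omega\psi(\sigma\gamma)]\ge-2Le^{-\sigma^2/2}$. $\square$

## 3. Main Results

Let $\dim E_3=d$. Identify $E_3$ with $\mathbb R^d$ as in Lemma 2.1, and identify functionals with vectors through the inner product. Given $N\ge5$, put
$$m=\lfloor N/5\rfloor,\qquad\sigma=\sqrt{2\log(3m)},\qquad\theta(d,N)=\min\Big\{1,\frac{d\log^{3/2}(d+1)}{N^{3/2}}\Big\}.$$

**Algorithm 1**

*Step 1:* Choose $H\subseteq E_3$ as in Lemma 2.2, and set $n=1$.

*Step 2:* Let $s_n=\sum_{i<n}e_i$, and let $P_n$ be the orthogonal projection onto $\{e_1,\dots,e_{n-1}\}^\perp$. Put
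$$y_n=\mathbb E\big[\,\|s_n+\sigma P_ng\|\,P_ng\,\big],$$
$$H_n=H\cap\{y_1,\dots,y_n,\ e_1,\dots,e_{n-1},\ j_1,\dots,j_{n-1}\}^\perp.$$

*Step 3:* With $S_n=\{w\in S:Gw\in H_n\}$, compute $w_n=P_{S_n}u$ and $r_n=Gw_n$.

*Step 4:* If $r_n=0$, return $z=w_n$. Otherwise put $e_n=r_n/|r_n|$, and choose $j_n$ with $\|j_n\|_*=1$ and $\langle j_n,r_n\rangle=\|r_n\|$.

*Step 5:* If $n<m$, increase $n$ by one and go to Step 2. If $n=m$, form
$$\bar w=\frac{\sum_{i=1}^m|r_i|^{-1}w_i}{\sum_{i=1}^m|r_i|^{-1}},$$
and return a point $z\in\{w_1,\dots,w_m,\bar w\}$ with the smallest value of $\|Gz\|$.

**Theorem 3.1.** *Let $E$ be a Banach space, let $\dim E_3=d$, let $\Omega\ne\varnothing$, and let $N\ge5$. Algorithm 1 makes at most $N$ evaluations and returns $z\in S$ with*
$$\|Gz\|\le K\,\theta(d,N)\,\|G\|R.\tag{3.1}$$
*If $E$ is $p$-uniformly convex with constant $\tau$, then*
$$\|Gz\|\le K(\tau N)^{-1/p}\,\theta(d,N)\,\|G\|R.\tag{3.2}$$

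*Proof.* Each $S_n$ is closed and convex and contains $\Omega$, so the algorithm is well defined. An equation $\langle y,Gw\rangle=0$ is known once $G^*y$ has been evaluated. All the sets $S_n$ together involve at most $4m$ such equations, and Step 3 evaluates $G$ at most $m$ times. The vector $G\bar w$ is known by linearity. Thus there are at most $5m\le N$ evaluations.

We may assume that the algorithm does not stop in Step 4. Then $H\ne\{0\}$, so $m<d$. Since $e_n\in H_n$, the vectors $e_1,\dots,e_m$ are orthonormal.

First, we prove that
$$\|e_1+\dots+e_m\|\le(\sigma+1)\ell.\tag{3.3}$$
Put $\Phi_n=\mathbb E\|s_n+\sigma P_ng\|$ for $1\le n\le m+1$. Fix $n\le m$. We have $P_ng=\gamma e_n+P_{n+1}g$, where $\gamma=\langle g,e_n\rangle$ is standard normal and independent of $P_{n+1}g$. The function
$$f(t)=\mathbb E\|s_n+te_n+\sigma P_{n+1}g\|$$
is convex and $\|e_n\|$-Lipschitz, and
$$f(1)=\Phi_{n+1},\qquad\mathbb Ef(\sigma\gamma)=\Phi_n,\qquad\mathbb E[\gamma f(\sigma\gamma)]=\langle y_n,e_n\rangle=0.$$
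Jensen's inequality gives $\ell\ge\mathbb E\|\gamma e_n\|=\sqrt{2/\pi}\,\|e_n\|$. By Lemma 2.5,
$$\Phi_{n+1}\le\Phi_n+\frac{2\sqrt{\pi/2}\,\ell}{3m}\le\Phi_n+\frac\ell m.$$
Since $\Phi_1=\sigma\ell$ and $\|s_{m+1}\|\le\Phi_{m+1}$, this proves (3.3).

Second, we bound the residuals by the steps of the iteration. For the analysis only, put $w_{m+1}=P_\Omega u$ and $r_{m+1}=0$. Let $\delta_n=\|w_{n+1}-w_n\|$ for $n\le m$. The vector $r_{n+1}$ is orthogonal to $j_n$ and to $r_n$, and $r_n-r_{n+1}\in H$. Therefore
$$\|r_n\|=\langle j_n,r_n-r_{n+1}\rangle\le\|G\|\delta_n,\tag{3.4}$$
$$|r_n|\le|r_n-r_{n+1}|\le K\ell_*m^{-1/2}\|G\|\delta_n.\tag{3.5}$$
In particular, $\delta_n>0$. Let $\bar\delta=m/\sum_n\delta_n^{-1}$ be the harmonic mean of the steps. By (3.4), $\min_n\|r_n\|\le\|G\|\bar\delta$. By (3.3) and (3.5),
$$\|G\bar w\|=\frac{\|e_1+\dots+e_m\|}{\sum_n|r_n|^{-1}}\le\frac{K(\sigma+1)\ell\,\ell_*}{m^{3/2}}\,\|G\|\bar\delta.$$
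Lemma 2.1 and the inequalities $N/10\le m<d$ now give
$$\|Gz\|\le K\theta(d,N)\|G\|\bar\delta.$$

Finally, we estimate $\bar\delta$. We always have $\|w_n-u\|\le2R$, so $\bar\delta\le4R$, and (3.1) follows. If $E$ is $p$-uniformly convex, then $\|w_n-u\|\le R$. Since $w_{n+1}\in S_n$, Lemma 2.4 yields
$$\tau\sum_{n=1}^m\delta_n^p\le R^{p-1}\sum_{n=1}^m\big(\|w_{n+1}-u\|-\|w_n-u\|\big)\le R^p.$$
The harmonic mean is at most the mean of order $p$. Hence $\bar\delta\le R(\tau m)^{-1/p}$, which proves (3.2). $\square$

**Remark 3.2.** For $0<\varepsilon\le1$, (3.1) gives relative residual $\varepsilon$ after $K(d/\varepsilon)^{2/3}\log(d+1)$ evaluations. The algorithm uses none of $\|G\|$, $R$, $p$ and $\tau$. If $E_3$ is Euclidean, we may take $|\cdot|=\|\cdot\|$. The left side of (3.3) is then $\sqrt m$, and (3.4) gives the familiar rate $N^{-1/2-1/p}$ for $p$-uniformly convex $E$. We make no claim about the cost of finding the coordinates of Lemma 2.1, the subspace $H$, the vectors $y_n$ or the projections.

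The finite dimension can also be on the side of the domain, provided that a bound for $\|G\|$ is known.

**Corollary 3.3.** *Let $\dim E=d$, let $E_3$ be any Banach space, and let $\Omega\neq\varnothing$. Given $N\ge5$ and a positive number $L\ge\|G\|$, a deterministic method with $N$ evaluations returns $z\in S$ with $\|Gz\|\le K\theta(d,N)LR$.*

*Proof.* Write $\theta=\theta(d,N)$. If $\theta=1$, a point of $S$ nearest to $u$ suffices. Let $\theta<1$, and put
$$\varphi(w)=\|Gw\|+L\operatorname{dist}(w,S)+\theta L\|w-u\|.$$
Build the subspaces $H_n$ of Algorithm 1 in $E^*$ instead of $E_3$, and replace Step 3 as follows.

Let $V_n\subseteq E$ be the annihilator of $H_n$. Evaluate $G$ at $u$ and on a basis of $V_n$, reusing earlier values. Let $w_n$ minimize the coercive convex function $\varphi$ on $u+V_n$. There is a subgradient $r_n=G^*a_n+b_n$ of $\varphi$ at $w_n$ that vanishes on $V_n$. Here $a_n\in\partial\|\cdot\|(Gw_n)$, and $b_n$ is a subgradient of the last two terms of $\varphi$. Such a pair $(a_n,b_n)$ can be selected from the known values of $G$, and one evaluation of $G^*$ then gives $r_n\in H_n$. The total number of evaluations is at most $1+(4m-2)+m\le N$.

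We have $\|r_n\|\le3L$. If $\hat w\in\Omega$ is nearest to $u$, then
$$\varphi(w_n)\le\varphi(\hat w)+\langle r_n,w_n-\hat w\rangle=\theta LR+\langle r_n,u-\hat w\rangle.$$
Either some $r_n$ vanishes, or (3.3) and Lemmas 2.1 and 2.2 give a convex combination of the $r_n$ with norm at most $K\theta L$. In both cases $\min_n\varphi(w_n)\le K\theta LR$. A point $z\in S$ nearest to the best $w_n$ satisfies $\|Gz\|\le\varphi(w_n)$. $\square$

## 4. Worst-Case Examples

In this section we show that the exponents in Theorem 3.1 cannot be improved by deterministic methods. We take $E_2=\{0\}$ and $u=0$, so that $E=E_1$ and $S=C$. Put
$$\vartheta(d,N)=\min\Big\{1,\frac{d}{N^{3/2}\log^{1/2}(N+1)}\Big\}.$$

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, whenever $1\le N\le cd$, some $d$-dimensional normed space $E_3$ has the following properties.*

(i) *There are a Banach space $E$ and a closed affine hyperplane $S\subset E$ such that, for every deterministic method with $N$ evaluations, some $G:E\to E_3$ with $\Omega\ne\varnothing$ gives*
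$$\|Gz\|\ge c\,\vartheta(d,N)\|G\|R>0.$$

(ii) *Let $2\le p<\infty$ and $0<\eta<1$. There are a $p$-uniformly convex, uniformly smooth space $E$, a closed affine hyperplane $S$ and a constant $c_{p,\eta}>0$, all depending only on $p$ and $\eta$, for which the same holds with the bound*
$$\|Gz\|\ge c_{p,\eta}N^{-1/p-\eta}\,\vartheta(d,N)\|G\|R>0.$$

The space $E_3$ will resist the evaluations of $G^*$, and the space $E$ will resist those of $G$. We start with $E_3$. Matrix norms below are spectral norms.

**Lemma 4.2.** *There is an absolute constant $\kappa$ with the following property. Let $a,h,n$ be positive integers, with $n$ even and $\kappa a\sqrt{h+\log n}\le\sqrt n$. Then there are $2h\times n$ matrices $\Gamma_{j,i}$, for $j\le a$ and $i\le n^3$, with trivial common kernel and $\|\Gamma_{j,i}\|\le2\sqrt n$, such that for every $j$ and every orthogonal projection $P$ of rank $n/2$, some $i$ satisfies*
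$$s_{\min}(\Gamma_{j,i}P\Gamma_{j,i}^T)\ge\frac n4,\qquad\|\Gamma_{j',i'}P\Gamma_{j,i}^T\|\le\frac n{8a}\quad\text{for all }j'\ne j\text{ and all }i'.\tag{4.1}$$

*Proof.* Take $\kappa\ge160$ large. Then $n\ge\kappa^2$ is large, $h/n\le\kappa^{-2}$ is small, and $a\le n$. Let all entries of all the matrices be independent and standard normal. The common kernel is trivial almost surely. By Lemma 2.3, some norm exceeds $2\sqrt n$ with probability at most $n^4e^{-n/8}$.

Fix $j$ and $P$. Condition on the matrices with first index different from $j$, and assume that their norms are at most $2\sqrt n$. Call $i$ *good* if (4.1) holds with $n/3$ and $n/(16a)$ in place of $n/4$ and $n/(8a)$.

On the range of $P$, the matrix $\Gamma_{j,i}$ is a $2h\times(n/2)$ Gaussian matrix. Lemma 2.3 with $t=2$ shows that the first requirement fails with probability at most $e^{-2}<1/4$.

For the second, put $M=\Gamma_{j',i'}P$. Then $M\Gamma_{j,i}^T$ has the law of $(MM^T)^{1/2}\Gamma'$, where $\Gamma'$ is a $2h\times2h$ Gaussian matrix. Outside an event of probability $n^{-8}$, its norm is at most
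$$2\sqrt n\big(2\sqrt{2h}+4\sqrt{\log n}\big)\le10\sqrt{n(h+\log n)}\le\frac n{16a}.$$
There are at most $n^4$ pairs $(j',i')$. Thus each $i$ is good with conditional probability at least $1/2$, independently of the others. No $i$ is good with probability at most $2^{-n^3}$.

By the usual volume bound, the projections of rank $n/2$ have a $1/(64a)$-net with at most $(129n)^{n^2}$ elements. For large $n$,
$$n^4e^{-n/8}+a(129n)^{n^2}2^{-n^3}<1.$$
Hence some realization obeys the norm bounds and has a good index for every $j$ and every $P$ in the net. Passing from the net to an arbitrary projection changes each product in (4.1) by at most $4n/(64a)=n/(16a)$ in norm. This gives (4.1). $\square$

**Lemma 4.3.** *Let $2\le\nu\le cd$. There is a $d$-dimensional normed space $E_3$ with the following property. If $y_1,\dots,y_\nu\in E_3^*$ are presented one at a time, we can choose $r_t\in E_3$ after seeing $y_1,\dots,y_t$ so that $\|r_t\|\le1$, $\langle y_i,r_t\rangle=0$ for $i\le t$, and*
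$$\Big\|\sum_{t=1}^\nu\lambda_tr_t\Big\|\ge c\,\vartheta(d,\nu)\sum_{t=1}^\nu|\lambda_t|\qquad\text{for all }\lambda\in\mathbb R^\nu.\tag{4.2}$$

*Proof.* Let $n=K_0\nu$, where $K_0$ is an even absolute constant so large that $\kappa^2(\nu+\log n)\le n$. We may assume that $n\le d$. Put
$$k=\Big\lfloor\frac dn\Big\rfloor,\qquad\xi=\frac{4\kappa\nu\sqrt n}{d},$$
$$h=\min\big\{\nu,\lceil2\xi^2+2\xi\sqrt{\log n}\,\rceil\big\},\qquad a=\Big\lfloor\frac{\sqrt n}{\kappa\sqrt{h+\log n}}\Big\rfloor\ge1.$$
We have $kah\ge\nu$. This is clear if $h=\nu$. Otherwise $h^2\ge\xi^2(h+\log n)$, and since $\lfloor t\rfloor\ge t/2$ for $t\ge1$,
$$kah\ge\frac{\nu h}{\xi\sqrt{h+\log n}}\ge\nu.$$
Also $h\le5\max\{1,\xi^2\log n\}$, so $h^{-1/2}\ge c\,\vartheta(d,\nu)$.

With the matrices of Lemma 4.2, let $F$ be $\mathbb R^n$ with the norm
$$\|x\|_F=\sum_{j=1}^a\max_i|\Gamma_{j,i}x|.$$
Let $E_3$ be the $\ell_1$-sum of $k$ copies of $F$ and of $\ell_1^{d-kn}$. Split $1,\dots,\nu$ into at most $ka$ consecutive groups of length at most $h$. Assign to each group its own pair consisting of a copy of $F$ and an index $j\le a$.

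At the first time of a group, the functionals seen so far vanish on a subspace of dimension $n/2$ of its copy of $F$. Let $P$ be the orthogonal projection onto this subspace. Choose $i$ by (4.1), and put $U=n^{-1}P\Gamma_{j,i}^T$. Then
$$\|U\alpha\|_F\le\Big(4+\frac{a-1}{8a}\Big)|\alpha|\le5|\alpha|.$$

At each time $t$ of the group, choose a unit vector $\alpha_t\in\mathbb R^{2h}$ subject to two conditions. It is orthogonal to the earlier $\alpha$'s of the group, and $U\alpha_t$ is annihilated by the functionals presented after the first time of the group. These are at most $2h-2$ linear equations, so such a vector exists. Put $r_t=U\alpha_t/5$.

It remains to prove (4.2). Fix a copy of $F$, and let $U_j$ and $i_j$ belong to its group with index $j$. For any vectors $\beta_j\in\mathbb R^{2h}$, (4.1) gives
$$\Big\|\sum_jU_j\beta_j\Big\|_F\ge\sum_j\Big|\Gamma_{j,i_j}\sum_{j'}U_{j'}\beta_{j'}\Big|\ge\sum_j\Big(\frac{|\beta_j|}4-\sum_{j'\ne j}\frac{|\beta_{j'}|}{8a}\Big)\ge\frac18\sum_j|\beta_j|.$$
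The $\alpha_t$ are orthonormal within each group. Summing over the copies of $F$, we obtain
$$\Big\|\sum_t\lambda_tr_t\Big\|\ge\frac1{40}\sum_{\text{groups }I}\Big(\sum_{t\in I}\lambda_t^2\Big)^{1/2}\ge\frac1{40\sqrt h}\sum_t|\lambda_t|.\qquad\square$$

Next we construct $E$. Let $1<s\le2\le p<\infty$. Let $T$ be the infinite binary tree with root $o$, and write $v0$ and $v1$ for the children of $v$. For finitely supported $b:T\to\mathbb R$, define recursively
$$\rho_v(b)=\Big(|b(v)|^s+\big(\rho_{v0}(b)^p+\rho_{v1}(b)^p\big)^{s/p}\Big)^{1/s},$$
with $\rho_v(b)=0$ if $b$ vanishes on the subtree of $v$. Let $Z$ be the completion under the norm $\rho_o$. This norm dominates the $\ell_s$-norm along any branch. It equals the $\ell_p$-norm for functions supported on pairwise incomparable nodes.

For $w:T\to\mathbb R$, put $\Delta w(o)=0$ and $\Delta w(v)=w(v)-w(\text{parent of }v)$ for $v\ne o$. Define
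$$E_{p,s}=\{w\in\ell_p(T):\Delta w\in Z\},\qquad\|w\|^p=\|w\|_{\ell_p}^p+\|\Delta w\|_Z^p.$$
The lattice $Z$ is built from $\ell_s$-sums and $\ell_p$-sums, so it is $s$-convex and $p$-concave by Minkowski's inequality. The same holds for $\ell_p(T)\oplus_pZ$. By [9, Theorem 1.f.1], such a lattice has an equivalent norm that is $p$-uniformly convex and uniformly smooth. Hence so does its closed subspace $E_{p,s}$.

Put $f_0(w)=w(o)$ and $S=\{w\in E_{p,s}:f_0(w)=1\}$.

**Lemma 4.4.** *Let $\nu\ge2$ and $D=\nu\lceil p\log_2(8\nu^3)\rceil$. If $x_1,\dots,x_\nu\in E_{p,s}$ are presented one at a time, we can choose $f_t\in E_{p,s}^*$ after seeing $x_1,\dots,x_t$ so that*

(a) *$f_t(x_i)=0$ for $i\le t$;*

(b) *$\sum_{t=1}^\nu|f_{t-1}(w)-f_t(w)|\le2D^{1-1/s}\|w\|$ for all $w$;*

(c) *some $\hat w$ with $\|\hat w\|\le6D^{1/p}$ satisfies $f_t(\hat w)=1$ for $0\le t\le\nu$.*

*Proof.* Put $l=D/\nu$ and $v_0=o$. At time $t$, take an Auerbach basis $(u_j)$ of the span of $x_1,\dots,x_t$. Extend its coordinate functionals to functionals $u_j^*$ of norm one. The node $v_{t-1}$ has $2^l$ descendants $l$ levels below it, and $\sum_v\sum_j|u_j(v)|^p\le\nu$. Hence one of these descendants, $v_t$, satisfies $|u_j(v_t)|\le(\nu2^{-l})^{1/p}$ for all $j$. Put
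$$f_t(w)=w(v_t)-q_t(w),\qquad q_t=\sum_ju_j(v_t)u_j^*.$$
Then (a) holds, and $\|q_t\|\le\nu^22^{-l/p}\le1/(8\nu)$.

The nodes $v_0,\dots,v_\nu$ lie on a path with $D$ edges. By Hölder's inequality,
$$\sum_t|w(v_{t-1})-w(v_t)|\le D^{1-1/s}\|\Delta w\|_Z.$$
The functionals $q_t$ contribute at most $\|w\|/4$ to the sum in (b). This proves (b).

Let $\chi$ be the indicator function of the path. The function $\Delta\chi$ equals $-1$ on $D+2$ pairwise incomparable nodes and vanishes elsewhere. Thus $\|\chi\|=(2D+3)^{1/p}\le3D^{1/p}$. The indicator $\chi_t$ of the single node $v_t$ has norm at most $4$. Therefore the map
$$b\longmapsto\Big(q_t\Big(\chi+\sum_{i=1}^\nu b_i\chi_i\Big)\Big)_{t=1}^\nu$$
is a contraction of $\ell_\infty^\nu$ with constant $1/2$. Its fixed point satisfies $\|b\|_\infty\le\|\chi\|/(4\nu)$. The vector $\hat w=\chi+\sum_ib_i\chi_i$ has norm at most $2\|\chi\|$, and $f_t(\hat w)=1$ for all $t$. $\square$

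*Proof of Theorem 4.1.* Let $\nu=N+1$. Take $E_3$ from Lemma 4.3 and $E=E_{p,s}$. Run the method, and treat its output $z$ as a request for $Gz$ at time $\nu$.

If the request at time $t$ is for $Gw$, put $(x_t,y_t)=(w,0)$. If it is for $G^*y$, put $(x_t,y_t)=(0,y)$. Choose $r_t$ and $f_t$ by Lemmas 4.3 and 4.4, and answer the request with the operator
$$G_tw=\sum_{i=1}^t\big(f_{i-1}(w)-f_i(w)\big)r_i.$$
Let $G=G_\nu$. For $i>t$ we have $f_{i-1}(x_t)=f_i(x_t)=0$ and $\langle y_t,r_i\rangle=0$. Hence $Gx_t=G_tx_t$ and $G^*y_t=G_t^*y_t$. The run that we have constructed is therefore the run of the method on the fixed operator $G$.

By Lemma 4.4, $\|G\|\le2D^{1-1/s}$ and $\hat w\in\Omega$. Also $1\le R\le6D^{1/p}$. Write $Gz=\sum_t\lambda_tr_t$ with $\lambda_t=f_{t-1}(z)-f_t(z)$. Then $\sum_t\lambda_t=f_0(z)-f_\nu(z)=1$, so (4.2) gives
$$\|Gz\|\ge c\,\vartheta(d,N)\ge\frac{c\,\vartheta(d,N)}{12\,D^{1/p+1-1/s}}\,\|G\|R>0.$$

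For (i), take $p=\max\{2,\log\nu\}$ and $1-1/s=1/p$. Then $D\le K\nu\log^2(\nu+1)$, so $D^{2/p}\le K$.

For (ii), take $1-1/s=\eta/2$. Since $D\le KpN\log(N+1)$, the quantity $D^{1/p+\eta/2}$ is at most a constant depending on $p$ and $\eta$ times $N^{1/p+\eta}$. Finally, pass to an equivalent $p$-uniformly convex and uniformly smooth norm on $E_{p,s}$. This changes $\|G\|R$ by a factor depending only on $p$ and $\eta$. $\square$

**Remark 4.5.** For $\varepsilon$ below an absolute constant, part (i) shows that the worst-case number of evaluations is at least
$$c\min\big\{d,\ (d/\varepsilon)^{2/3}\log^{-1/3}(d+1)\big\}.$$
This is a statement about deterministic methods in specially constructed spaces. Particular spaces can allow better rates, as in Remark 3.2. We do not know whether the exponent $2/3$ remains optimal for randomized methods, or when both $E$ and $E_3$ have dimension $d$.
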